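# A near-linear number of pairs is enough for pairwise likelihood inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pairwise likelihood of $d$ variables has of order $d^2$ summands per observation. Mazo, Karlis and Rau proposed to keep each summand with a small probability, at the price of a larger variance. We show that this price can be made negligible with a number of summands that is nearly linear in $d$. The reason is that the bivariate marginals must come from a joint distribution. Suppose that each variable carries some noise of its own. In every uniformly smooth model whose pairs are informative, $O(d/\varepsilon)$ random pairs per observation give the variance of the complete pairwise likelihood up to a factor $1+\varepsilon$. Without uniform smoothness or informative pairs, $O(d\log d/\varepsilon)$ pairs do the same for the largest variance over all joint distributions with the specified bivariate marginals. For categorical data they attain the minimax variance among all regular estimators, and the order $d\log d$ is optimal up to a factor $\log\log d$. We also give a closed formula for this minimax variance, up to logarithms. Finally, with no noise or smoothness condition and any number of parameters, the method is consistent once the total number of sampled summands is large compared with $d$.

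*Keywords:* composite likelihood; randomization; minimax efficiency; pairwise independence; multivariate count data

## 1 Introduction

Many multivariate models have tractable bivariate marginals and an intractable joint distribution. Copula models for counts are a typical case. Their parameters are often estimated by maximizing the pairwise likelihood (Lindsay, 1988; Cox and Reid, 2004; Varin et al., 2011). The method has a second attraction: it remains valid under every joint distribution that has the specified bivariate marginals (Xu and Reid, 2011). Its cost, however, is quadratic in the number $d$ of variables.

Several authors reduce this cost by selecting pairs (Papageorgiou and Moustaki, 2019; Huang and Ferrari, 2021) or by sampling components (Dillon and Lebanon, 2010; Alfonzetti et al., 2025; Bevilacqua et al., 2026). Mazo et al. (2022) keep each combination of an observation and a pair with probability $\pi$. They compute the asymptotic variance for fixed $d$. They also prove consistency for growing $d$ in a Gaussian model with a fixed number of parameters. This leaves open the question on which the value of the method depends: how many pairs are needed before randomization stops costing accuracy? For independent and identically distributed variables, the theory of incomplete U-statistics gives an answer (Blom, 1976; Janson, 1984). Slightly more than $d$ pairs suffice for a nondegenerate kernel, and of order $d^2$ are needed for a degenerate one. Here the variables are dependent and every pair has its own kernel.

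We show that the answer is about $d$ in great generality. Theorem 1 proves this at the true distribution, for uniformly smooth models with informative pairs. Nondegeneracy is not assumed there; it is a consequence of the existence of the model. Theorems 2 and 3, the main results, remove both restrictions. If only the bivariate marginals are trusted, then of order $d\log d$ random pairs per observation guarantee as much as all the pairs and, for categorical data, as much as any regular estimator. Theorem 4 computes the guaranteed variance up to logarithms. Theorem 5 gives consistency in arbitrary models, even when almost no pair is ever sampled. We know of no earlier model-free bounds of these kinds.

Theorem 2 rests on a lower bound for the largest variance of a quadratic form in pairwise independent signs (Lemma 1). Pass and Spektor (2017) treat the case of equal coefficients. Littlewood (1930) and Bollobás and Scott (2006) bound the extreme values of quadratic forms, which is a weaker conclusion. Our proof uses the rounding of Krivine (1979), and restores pairwise independence by mixing, as in O'Donnell and Zhao (2018). The other tools are credited where they appear.

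Section 2 sets up the framework and Section 3 states the results. Section 4 works out binary examples, Section 5 treats copula models, and Section 6 concludes. The proofs are in the Supplement.

## 2 Inference from bivariate marginals

### 2.1 Definitions and asymptotic variance

Let $\{P_\theta,\theta\in\Theta\}$ be a family of distributions on $\mathcal X^d$, with $d\ge2$. Let $\mathcal A$ be the set of the $A=d(d-1)/2$ pairs. For $a=\{j,l\}$, write $X^{(a)}=(X_j,X_l)$, let $f_a(\cdot;\theta)$ be its density, and put $\ell_a=\log f_a$. The parameter is omitted when it equals the true value $\theta_0$. Denote by $\mathcal F$ the set of all distributions on $\mathcal X^d$ whose bivariate marginals are the $f_a$. We observe $n$ independent vectors with some distribution $Q\in\mathcal F$.

Given independent Bernoulli variables $W_i^{(a)}$ with parameters $\pi_a>0$, the maximum randomized pairwise likelihood estimator (MRPLE) maximizes
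$$
L_n(\theta)=\frac1n\sum_{i=1}^n\sum_{a\in\mathcal A}\frac{W_i^{(a)}}{\pi_a}\,\ell_a(X_i^{(a)};\theta).\tag{1}
$$
Its cost is measured by $\sum_a\pi_a$, the expected number of pairs per observation.

Except in Section 3.4, $\Theta$ is open in $\mathbf R^q$ and we impose the standard conditions of Mazo et al. (2022). The $\ell_a$ have three square integrable derivatives, the third being dominated by a square integrable function. Differentiation under the integral sign is allowed, and $\theta_0$ is the only maximizer of $\sum_a\mathrm E\,\ell_a$. We also assume that $S=\sum_a\mathrm E\,\dot\ell_a\dot\ell_a^\top$ is invertible.

Fix a nonzero vector $u$, so that the quantity of interest is $u^\top\theta$. Put
$$
v=S^{-1}u,\qquad g_a=v^\top\dot\ell_a,\qquad G=\sum_ag_a(X^{(a)}),\qquad\sigma_a^2=\operatorname{Var}g_a .
$$
The usual sandwich formula gives the asymptotic variance of the MRPLE of $u^\top\theta$:
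$$
V_Q(\pi)=\operatorname{Var}_QG+\sum_a(\pi_a^{-1}-1)\sigma_a^2.\tag{2}
$$
For equal $\pi_a$ this is Theorem 1 of Mazo et al. (2022). In their notation $\operatorname{Var}_QG=v^\top(S+C)v$, where $C=\sum_{a\ne b}\mathrm E_Q\dot\ell_a\dot\ell_b^\top$. The complete pairwise likelihood has variance $V_Q(1)$. Only the first term of (2) depends on $Q$.

### 2.2 The noise assumption

A *latent representation* of $P\in\mathcal F$ is a random element $Y$ given which $X_1,\dots,X_d$ are independent. The choice $Y=X$ is always possible, so what matters is how much randomness is left given $Y$. For counts, write $p_j(x\mid Y)=P(X_j=x\mid Y)$.

**Assumption 1.** *The set $\mathcal X$ is $\{0,\dots,m-1\}$ or $\{0,1,\dots\}$, and some $P\in\mathcal F$ has a latent representation with $\mathrm E\log\{1/p_j(x\mid Y)\}\le K(1+x)^K$ for all $j$ and all $x\in\mathcal X$.*

Nothing is required of the dimension or the distribution of $Y$, so the dependence may be strong and unstructured. The assumption holds for any categorical model in which each variable is independently replaced, with a fixed positive probability, by a uniform draw. It also holds for Gaussian copulas whose smallest eigenvalue stays away from zero (Section 5).

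## 3 How many pairs are needed

### 3.1 Efficiency at the true distribution

The ratio $V_Q(\pi)/V_Q(1)$ does not depend on the scale of $v$, which may be chosen freely in the next assumption.

**Assumption 2.** *For $|t|\le1/K$, the point $\theta_0+tv$ lies in $\Theta$, and $f_a(x,y;\theta_0+tv)$ and its first two derivatives in $t$ are bounded in absolute value by $Ke^{-(x+y)/K}$. Moreover, $|g_a(x,y)|\le K(1+x)^K(1+y)^K$ and $v^\top Sv\ge A/K$.*

Thus the bivariate marginals are smooth on an interval that does not shrink with $d$, and an average pair carries a fixed amount of information.

**Theorem 1.** *Under Assumptions 1 and 2, there are $c>0$ and $d_0$, depending only on $K$, such that $\operatorname{Var}_PG\ge c\,d\,v^\top Sv$ for $d\ge d_0$. Hence, if $\pi_a=\pi$ for all $a$,*
$$
V_P(\pi)\le\Bigl(1+\frac1{c\,\pi d}\Bigr)V_P(1).
$$

Randomization is therefore asymptotically free as soon as $\pi d\to\infty$. The order is exact: for independent Bernoulli$(\theta)$ variables, $S+C=(d-1)S$. If $P$ belongs to a joint model with Fisher information $O(d)$, the conclusion also follows from the Cramér–Rao inequality. Theorem 1 needs no knowledge of how the joint distribution varies with $\theta$.

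Mazo et al. (2022, Section 3.2) show that their tradeoff is favourable when $C$ is nonnegative definite, and argue informally that positive dependence should make it so. Theorem 1 gives $v^\top Cv\ge(cd-1)v^\top Sv$, whatever the sign of the dependence.

**Remark 1.** The confidence intervals of Mazo et al. replace $V_P(\pi)$ by $v^\top Sv/\pi$. By Theorem 1, their asymptotic coverage tends to zero when $\pi d\to\infty$. This agrees with the undercoverage at $d=50$ in their Table S1. In this regime one should use the empirical variance of the $n$ randomized scores $\sum_aW_i^{(a)}g_a(X_i^{(a)})/\pi_a$, which involves only the sampled summands.

### 3.2 Minimax efficiency

Assumption 2 fails under weak or long-range dependence, and $V_P(1)$ can then be much smaller than $V_P(\pi)$. But that advantage depends on features of $P$ which the bivariate marginals do not determine. In the spirit of Huber (1964), we now judge an estimator by its largest variance over $\mathcal F$.

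Given a latent representation, let $X'$ be a conditionally independent copy of $X$ given $Y$. For a function $g_a$ of the pair $a=\{j,l\}$, put
$$
\Delta g_a=\tfrac14\bigl\{g_a(X_j,X_l)-g_a(X_j',X_l)-g_a(X_j,X_l')+g_a(X_j',X_l')\bigr\}.
$$
For a budget $B>0$, use the sampling parameters
$$
\pi_a=\min\Bigl\{1,\ \frac{B\sigma_a}{\sum_b\sigma_b}+\frac1A\Bigr\}.\tag{3}
$$
They depend only on the bivariate marginals, and their sum is at most $B+1$. In the next theorem the variables need not be discrete.

**Theorem 2.** *For every latent representation of every $P\in\mathcal F$, and all square integrable functions $g_a$,*
$$
\sup_{Q\in\mathcal F}\operatorname{Var}_Q\sum_ag_a(X^{(a)})\ \ge\ \frac{\bigl(\sum_a\mathrm E|\Delta g_a|\bigr)^2}{600\,d\log d}.\tag{4}
$$
*Consequently, if the functions $g_a=v^\top\dot\ell_a$ satisfy*
$$
\sigma_a\le K\,\mathrm E|\Delta g_a|\quad\text{for all }a,\tag{5}
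$$
*then the MRPLE with the parameters (3) satisfies*
$$
\sup_{Q\in\mathcal F}V_Q(\pi)\le\Bigl(1+\frac{600K^2d\log d}{B}\Bigr)\sup_{Q\in\mathcal F}V_Q(1).
$$

There is no condition on the number of parameters or on how the information is spread over the pairs. When the $\sigma_a$ are of comparable size, equal sampling parameters $\pi\gg(\log d)/d$ suffice.

**Remark 2.** The unfavourable distributions need not be far from the working model. Fix any $Q_0\in\mathcal F$, and restrict both suprema to the distributions $(1-\delta)Q_0+\delta Q$ with $Q\in\mathcal F$. Since $\operatorname{Var}_QG$ is affine in $Q\in\mathcal F$, the last bound remains true with $\delta B$ in place of $B$.

We next compare with all estimators. Let $\mathcal X$ be finite, and let $\mathcal H$ be the space of sums of bivariate functions. Put
$$
\mathcal H_u=\{G\in\mathcal H:\nabla_\theta\mathrm E_\theta G|_{\theta_0}=u\},\qquad V_*=\inf_{G\in\mathcal H_u}\ \max_{Q\in\mathcal F}\ \operatorname{Var}_QG .
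$$
Any $G\in\mathcal H_u$ can be written $\sum_jh_j+\sum_ag_a$, where $h_j$ is univariate and $g_a$ vanishes when one of its arguments is $0$. Let $\tilde\theta$ be a $\sqrt n$-consistent estimator, for instance the MRPLE with $\pi=1/A$. Define the randomized one-step estimator
$$
u^\top\tilde\theta+\frac1n\sum_{i=1}^n\Bigl[\sum_j\{h_j(X_{ij})-\mathrm E_{\tilde\theta}h_j\}+\sum_a\frac{W_i^{(a)}}{\pi_a}\{g_a(X_i^{(a)})-\mathrm E_{\tilde\theta}g_a\}\Bigr].\tag{6}
$$

**Theorem 3.** *Suppose that Assumption 1 holds with $m$ categories.*

*(i) Consider any estimator of $u^\top\theta$ that is regular in the model specifying only the bivariate marginals. The supremum of its asymptotic variance over the distributions in $\mathcal F$ with full support is at least $V_*$.*

*(ii) There is $G\in\mathcal H_u$ such that, for every $B$ and every $Q\in\mathcal F$, the estimator (6) with the parameters (3) is asymptotically normal with variance at most $(1+c\,d\log d/B)V_*$. The constant $c$ depends only on $K$ and $m$.*

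The competitors in (i) may use all the data and any amount of computation. As in locally optimal design, the function $G$ and the parameters (3) are tuned at $\theta_0$. The logarithm is not an artefact of the proof.

**Proposition 1.** *For infinitely many $d$ there is a one-parameter binary model, satisfying Assumption 1 and (5) with an absolute constant $K$, in which*
$$
V_*\le\sup_{Q\in\mathcal F}V_Q(1)\le c\,\frac{\log\log d}{d\log d}
$$
*for an absolute constant $c$. In this model the MRPLE and every estimator (6) have asymptotic variance at least $1/\sum_a\pi_a$ under $P_{\theta_0}$.*

### 3.3 The information guaranteed by the bivariate marginals

The definition of $V_*$ involves a maximum over a polytope of exponential dimension. It can nevertheless be evaluated, up to logarithms, with one matrix inversion. Let $\theta$ be a scalar and $u=1$. Let $\xi\in\{0,1\}^{dm}$ be the vector of the indicators $\xi_{jx}=\mathbf 1\{X_j=x\}$, and put $\Sigma_\theta=\mathrm E_\theta\,\xi\xi^\top$. With $\Sigma^+$ the Moore–Penrose inverse, define
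$$
J=\max_{j,x}\ (\dot\Sigma\,\Sigma^+\dot\Sigma)_{jx,jx}.
$$

**Theorem 4.** *Suppose that $\mathcal X$ is finite and that some $P\in\mathcal F$ has a latent representation with $p_j(x\mid Y)\ge b>0$ for all $j$ and $x$. Then, for a constant $c$ depending only on $b$,*
$$
J\le1/V_*\le c\,J\log^3d .
$$
*A variance of at most $1/J$ is guaranteed by an explicit $G\in\mathcal H_u$ that involves only the $d-1$ pairs containing one variable.*

The matrix $\dot\Sigma\Sigma^+\dot\Sigma$ also occurs in quantum statistics. Matsumoto (2005) shows that its trace is the least Fisher information needed to simulate a family of density matrices by mixtures. We use his decomposition. The additional work is to realize its components by distributions on $\mathcal X^d$ with exactly the right marginals.

### 3.4 Consistency with any number of parameters

We now drop all the preceding assumptions. Let $\{P_\theta\}$ be any family of distributions for $d$ counts. We also allow $\mathcal A$ to be the set of the $A=\binom dk$ subsets of size $k$, with $\mathcal F$ defined accordingly. Take $\pi_a=\pi$, so that $N=n\pi A$ is the expected total number of summands. Put
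$$
h^2(\theta)=\frac1A\sum_a\sum_x\bigl\{f_a(x;\theta)^{1/2}-f_a(x)^{1/2}\bigr\}^2,\qquad
\eta_m=\frac1A\sum_a\ \sum_{x\notin\{0,\dots,m-1\}^k}\sup_\theta f_a(x;\theta).
$$

**Theorem 5.** *Let $\hat\theta$ be any measurable estimator with $L_n(\hat\theta)\ge L_n(\theta_0)$. For every $Q\in\mathcal F$ and every $m\geq1$,*
$$
\mathrm E\,h^2(\hat\theta)\le\frac{8m^k}{n}+14\sqrt{\frac{m^k\,d\log(m+1)}{N}}+6\eta_m .
$$

For categorical data $\eta_m=0$. The estimator is then consistent in average Hellinger distance when $n\to\infty$ and $N/d\to\infty$, at every fixed order $k$. For pairs the condition reads $n\pi d\to\infty$. It allows $n\pi\to0$, in which case almost every pair is absent from (1), even though each pair may have a parameter of its own.

**Proposition 2.** *Let $k=2$, $d\ge4$, $\pi A\le1$ and $d\le N\le d^3/16$. In the unstructured Gaussian copula model with Bernoulli$(1/2)$ marginals, every estimator based on the sampled pairs has $\sup_{\theta_0}\mathrm E\,h^2\ge c\sqrt{d/N}$, for an absolute constant $c>0$.*

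The rate $\sqrt{d/N}$ is familiar from matrix and tensor completion (Cai and Zhou, 2013; Chatterjee, 2015; Ghadermarzy et al., 2019). Cao et al. (2023) study two observed entries per row under a rank condition. Theorem 5 concerns the unpenalized likelihood maximizer in an arbitrary model, with dependent summands and no lower bound on the probabilities. Its proof combines Maurey's empirical method (Pisier, 1981) with Laplace's add-one rule.

## 4 Binary model examples

Code the variables as $\pm1$, with mean zero and correlation matrix $R(\theta)$. Then $4J=\max_j(\dot RR^{-1}\dot R)_{jj}$.

**Example 1.** Let all the correlations equal $\theta\in[0,1)$. Then
$$
4J=\frac{d-1}{(1-\theta)\{1+(d-1)\theta\}}.
$$
For fixed $\theta_0>0$, Theorem 1 applies with $Y$ a random sign and $\mathrm E(X_j\mid Y)=\sqrt{\theta_0}\,Y$. At $\theta_0=0$, Assumption 2 fails because $\theta$ cannot go below $-1/(d-1)$. Under independence $V_P(\pi)=1/(\pi A)$, and every pair seems useful. Now let $d$ be even. Under $Q$, let all the variables equal one random sign with probability $1/d$, and otherwise let $X$ be uniform among the vectors with sum zero. Then $Q\in\mathcal F$ and $V_Q(1)=1/(d-1)$. All the pairs together are worth only $d-1$ independent ones.

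**Example 2.** Take a one-factor structure with loading $\alpha$ on one half of the variables and $\theta$ on the other, where $\alpha,\theta\in(0,1)$. The vector $w$ equal to $-\theta$ on the first half and $\alpha$ on the second satisfies $w^\top Rw\le d$. For $j$ in the first half, $(\dot Rw)_j=\alpha^2d/2$. Hence $J\ge\alpha^4d/16$. Here increasing the dimension reduces the variance under every joint distribution in $\mathcal F$.

**Example 3.** Some noise is necessary. Let $d$ be even, and let $X$ be exchangeable and symmetric with $T=\sum_jX_j\in\{0,\pm2\}$ and $\theta=\mathrm E\,T^2\in(0,4)$. The scores are proportional to $X_jX_l-\mathrm E X_jX_l$. Every $Q\in\mathcal F$ gives $\operatorname{Var}_Q\sum_aX_jX_l\le\mathrm E_QT^4/4\le d^2$. By (2), a bounded loss of efficiency requires of order $d^2$ pairs.

## 5 Copula models for multivariate count data

Let $X_j=F_j^{-1}\{\Phi(Z_j)\}$, where the marginals $F_j$ are known and $Z$ is standard Gaussian with correlation matrix $R(\theta)=(\rho_a(\theta))$. Suppose that the smallest eigenvalue of $R(\theta_0)$ is at least $\lambda>0$. The largest eigenvalue and the parametrization are unrestricted.

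**Proposition 3.** *The following statements hold with $K$ depending only on $\lambda$ and $b\in(0,1/2]$.*

*(i) If every $F_j$ takes some value in $[b,1-b]$, then (5) holds for every $u$.*

*(ii) If the marginals are Poisson with means in $[b,1/b]$, or have $m$ categories of probability at least $b$ each, then Assumption 1 holds with $P=P_{\theta_0}$.*

*(iii) In case (ii), suppose that the functions $t\mapsto\rho_a(\theta_0+tv)$ are defined for $|t|\le b$, with first and second derivatives bounded by $1/b$. If $A^{-1}\sum_a(v^\top\nabla\rho_a)^2\ge b$, then Assumption 2 holds.*

Theorem 2 thus covers every such Gaussian copula, with discrete, continuous or mixed marginals. Theorem 1 covers, for instance, the exchangeable Poisson model with a fixed positive correlation. Theorem 3 covers categorical marginals even when they are unknown, because Assumption 1 concerns $P_{\theta_0}$ alone.

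Theorem 5 applies to every copula family. For Poisson marginals with unknown means at most $\mu$, and $k=2$, we have $\eta_m\le\sum_{r\ge m}(2r+1)\mu^r/r!$. Letting $m$ grow slowly shows that the MRPLE is consistent whenever $n\to\infty$ and $n\pi d\to\infty$.

## 6 Conclusions

The natural scale of the sampling parameter is $1/d$. Above that scale, randomization is asymptotically free in smooth models with informative pairs. With one more logarithm, it is free in the minimax sense without those restrictions. A quadratic number of summands can still help at a particular joint distribution, as in Example 1, but the bivariate marginals cannot guarantee that gain.

Theorems 1 to 4 compare variances obtained as $n\to\infty$, with constants that do not depend on $d$ and have not been optimized. They do not give normal approximations that are uniform in $d$. Our cost counts summands per observation and excludes the one-time tuning of (3) and (6). Two problems remain open: closing the $\log\log d$ gap between Theorem 3 and Proposition 1, and computing in polynomial time a function $G$ whose largest variance is within a constant factor of $V_*$.

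# Supplement

The symbol $\lesssim$ hides constants that depend only on the quantities named in the statement being proved. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the associated inner product.

## A Proofs of the theorems

Call a random vector $\epsilon\in\{\pm1\}^d$ *admissible* if $-\epsilon$ has the same distribution as $\epsilon$ and $\mathrm E\,\epsilon_j\epsilon_l=0$ for $j\ne l$. Each pair $(\epsilon_j,\epsilon_l)$ is then uniform. The following lemma is proved in Section C.

**Lemma 1.** *Let $H_a$ and $M_a$ be real numbers with $\sum_{a\ni j}M_a^2\le1$ for every $j$. There is an admissible $\epsilon$ such that*
$$
\mathrm E\Bigl(\sum_{a=\{j,l\}}H_a\epsilon_j\epsilon_l\Bigr)^2\ge\frac{\bigl(\sum_aH_aM_a\bigr)^2}{600\log d}.
$$

### Proof of Theorem 1

*Step 1: a quadratic form.* Put $w_x=(1+x)^{2K+1}$ and $r_x=(1+x)^{-K-1}$. Let $z$ be the random element of $\ell^2$ with coordinates $z_0=1$ and $z_{jx}=w_x\mathbf 1\{X_j=x\}/\sqrt d$ for $x\ge1$. Expanding each $g_a$ in these indicators gives $G/d^2=z^\top Hz$. Here $H$ is symmetric, $H_{jx,jy}=0$, and
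$$
|H_{00}|\lesssim1,\qquad|H_{0,jx}|\lesssim r_x/\sqrt d,\qquad|H_{jx,ly}|\lesssim r_xr_y/d .
$$
Hence $\|H\|_F\lesssim1$, and row $jx$ of $H$ has norm $\lesssim r_x/\sqrt d$. Let $\Gamma_t=\mathrm E_{\theta_0+tv}\,zz^\top$. The exponential bounds of Assumption 2 give $\|\ddot\Gamma_t\|_F\lesssim1$ and $\mathrm E\|z\|^4\lesssim1$.

*Step 2: the gradient of the form is not small.* We use the argument behind the inequality of Glaeser (1963). Write $H=H_+-H_-$, where $H_\pm$ are the positive and negative spectral parts, and put $\phi_\pm(t)=\langle H_\pm,\Gamma_t\rangle$. These functions are nonnegative, because $\Gamma_t$ is a second moment matrix. Also $|\phi_\pm''|\lesssim1$. Taylor's formula at $t$ and $-t$ gives $|\phi_\pm'(0)|\lesssim\phi_\pm(0)/t+t$ for $0<t\le1/K$. On the other hand,
$$
\phi_+'(0)-\phi_-'(0)=v^\top Sv/d^2\ge1/(4K).
$$
Taking $t$ to be a small constant yields $1\lesssim\phi_+(0)+\phi_-(0)\le\mathrm E\,\|z\|\|Hz\|$.

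Let $\zeta$ be the vector $Hz$ without its coordinate $0$. Since $(Hz)_0=G/d^2-\sum z_{jx}\zeta_{jx}$, we have $\|Hz\|\le|G|/d^2+(1+\|z\|)\|\zeta\|$. As $\mathrm E\,G=0$, the Cauchy–Schwarz inequality gives
$$
1\lesssim d^{-4}\operatorname{Var}_PG+\mathrm E\|\zeta\|^2.\tag{S1}
$$

*Step 3: the noise turns the gradient into variance.* Put $\bar\zeta=\mathrm E(\zeta\mid Y)$. The matrix $\mathrm E\operatorname{Cov}(z\mid Y)$ is block diagonal, with blocks of trace $\lesssim1/d$. Therefore $\mathrm E\|\zeta-\bar\zeta\|^2\lesssim\|H\|_F^2/d\lesssim1/d$.

The coordinate $\zeta_{jx}$ does not involve $X_j$, and
$$
\mathrm E(G\mid X_j=x,Y)-\mathrm E(G\mid X_j=0,Y)=2d^{3/2}w_x\bar\zeta_{jx}.
$$
Bessel's inequality, applied conditionally on $Y$, gives
$$
\operatorname{Var}_PG\ge\sum_j\mathrm E\operatorname{Var}\{\mathrm E(G\mid X_j,Y)\mid Y\}\ge4d^3\sum_{j,x}\mathrm E\,p_j(0\mid Y)p_j(x\mid Y)\bar\zeta_{jx}^2 .
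$$
By Assumption 1 and Markov's inequality, the event $p_j(0\mid Y)p_j(x\mid Y)<e^{-s}$ has probability $\lesssim(1+x)^K/s$. By Step 1, $(\mathrm E\bar\zeta_{jx}^4)^{1/2}\lesssim r_x^2/d$. Splitting on that event and summing over $j$ and $x$, we obtain
$$
\mathrm E\|\bar\zeta\|^2\lesssim e^sd^{-3}\operatorname{Var}_PG+s^{-1/2}.
$$
Insert this in (S1), and take $s$ and $d_0$ to be large constants. Then $d^3\lesssim\operatorname{Var}_PG$. Assumption 2 gives $v^\top Sv\lesssim d^2$, which proves the first claim. The second follows from (2). □

### Proof of Theorem 2

Condition on $(Y,X,X')$ and apply Lemma 1 with $H_a=\Delta g_a$ and $M_a=\operatorname{sign}(H_a)/\sqrt d$. The admissible distributions form a polytope, so we may use a maximizing vertex, which can be chosen measurably. Put $\tilde X_j=X_j$ if $\epsilon_j=1$, and $\tilde X_j=X_j'$ otherwise. Each pair $(\epsilon_j,\epsilon_l)$ is uniform and independent of $(Y,X,X')$. Hence $\tilde X^{(a)}$ has density $f_a$, and the distribution $Q$ of $\tilde X$ lies in $\mathcal F$.

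Conditionally, $\sum_ag_a(\tilde X^{(a)})$ is the sum of a constant, a linear form in $\epsilon$, and $\sum_aH_a\epsilon_j\epsilon_l$. The last term has mean zero, and by symmetry it is uncorrelated with the linear form. The conditional variance is therefore at least $(\sum_a|\Delta g_a|)^2/(600\,d\log d)$. Taking expectations and using Jensen's inequality proves (4).

With the parameters (3),
$$
\sum_a(\pi_a^{-1}-1)\sigma_a^2\le\Bigl(\sum_a\sigma_a\Bigr)^2\Big/B.\tag{S2}
$$
Combining (2), (4), (5) and (S2) completes the proof. □

### Proof of Theorem 3

(i) The first step is the usual bound for moment conditions (Chamberlain, 1987). Let $Q\in\mathcal F$ have full support. There is a unique $r_\theta\in\mathcal H$ such that $\mathrm E_Q\,r_\theta G=\mathrm E_\theta G$ for all $G\in\mathcal H$. It is smooth in $\theta$, and $r_{\theta_0}=1$. Near $\theta_0$, the measures $r_\theta Q$ thus form a smooth parametric model with bivariate marginals $f_a(\cdot;\theta)$.

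The score $\dot r$ has its components in $\mathcal H$, and $\mathcal H_u=\{G\in\mathcal H:\mathrm E_Q\,G\dot r=u\}$. This set is nonempty for every $u$, because $S$ is invertible. Hence the information matrix is invertible, and the Cramér–Rao bound is
$$
u^\top(\mathrm E_Q\,\dot r\dot r^\top)^{-1}u=\inf_{G\in\mathcal H_u}\operatorname{Var}_QG=:V(Q).
$$
By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit distribution of a regular estimator has variance at least $V(Q)$.

The function $\operatorname{Var}_QG$ is continuous, convex in $G$, and affine in $Q$ on the compact convex set $\mathcal F$. The minimax theorem (Sion, 1958) gives $\sup_{Q\in\mathcal F}V(Q)=V_*$. The distribution $P$ of Assumption 1 has full support, and $V((1-t)Q+tP)\ge(1-t)V(Q)$. So the supremum is unchanged when it is restricted to distributions with full support.

(ii) The square root of $\max_Q\operatorname{Var}_QG$ is a norm on $\mathcal H$ modulo constants. Hence some $G=\sum_jh_j+\sum_ag_a$ in $\mathcal H_u$ attains $V_*$. The gradient of (6) with respect to $\tilde\theta$, near $\theta_0$, tends in probability to $u-u=0$. We may thus replace $\tilde\theta$ by $\theta_0$, with an error $o_P(n^{-1/2})$. The central limit theorem then gives the variance (2), with the present $G$ and $\sigma_a^2=\operatorname{Var}g_a$.

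On the event $\{X_j=x,X_l=y,X_j'=X_l'=0\}$ we have $\Delta g_a=g_a(x,y)/4$. By Jensen's inequality and Assumption 1, this event has probability at least $\exp(-4Km^K)$. Therefore $\sigma_a\le\max|g_a|\lesssim\mathrm E|\Delta g_a|$. Absorbing the $h_j$ into the bivariate terms does not change the $\Delta g_a$, so (4) gives $(\sum_a\sigma_a)^2\lesssim V_*\,d\log d$. Now apply (S2). □

### Proof of Theorem 4

The possible values of $\xi$ span the space $\mathcal V$ of vectors whose $d$ blocks have equal sums. Since $P$ has full support, $\mathcal V$ is the range of $\Sigma$. It contains the range of $\dot\Sigma$.

*Lower bound.* Let $jx$ attain the maximum defining $J$. Let $y$ be the corresponding column of $\Sigma^+\dot\Sigma$, and put $G=\xi_{jx}\,y^\top\xi/J$. Then $G\in\mathcal H_u$, and $\mathrm E_QG^2\le y^\top\Sigma y/J^2=1/J$ for every $Q\in\mathcal F$.

*Upper bound.* Rescale $\theta$ so that $J=1$. Let $f_j\ge b$ be the univariate marginals, and note that $m\le1/b$.

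*Step 1: a more dependent distribution.* Replace $p_j(\cdot\mid Y)$ by $(1+b)p_j(\cdot\mid Y)-bf_j$, which is still a probability vector. This defines a distribution $P'$ whose bivariate marginals $f_a'$ satisfy
$$
f_a=(1-\delta)f_a'+\delta f_j\otimes f_l,\qquad\delta=1-(1+b)^{-2}.\tag{S3}
$$

*Step 2: a decomposition by scales.* Diagonalizing $\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$ on $\mathcal V$ gives vectors $e_i\in\mathcal V$ and numbers $\lambda_i$ with
$$
\Sigma=\sum_ie_ie_i^\top,\qquad\dot\Sigma=\sum_i\lambda_ie_ie_i^\top,\qquad\dot\Sigma\Sigma^+\dot\Sigma=\sum_i\lambda_i^2e_ie_i^\top .
$$
We claim that $|\lambda_i|\lesssim\sqrt d$. Any linear function of $\xi$ can be written $c_0+\sum_jh_j(X_j)$ with centered $h_j$, that is, as $y^\top\xi$ with $y_{jx}=h_j(x)+c_0/d$. By (S3), $y^\top\Sigma y\ge\delta\{c_0^2+b\sum_{j,x}h_j(x)^2\}$, so $\|y\|_1^2\lesssim d\,y^\top\Sigma y$. Since $J=1$, every entry of $\dot\Sigma y$ is at most $(y^\top\Sigma y)^{1/2}$ in absolute value. Thus $|y^\top\dot\Sigma y|\lesssim\sqrt d\,y^\top\Sigma y$, which proves the claim.

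Let $s(i)$ be the smallest of $1,2,4,\dots$ that is at least $|\lambda_i|$. It takes $\lesssim\log d$ values. For each such value $s$, put
$$
F_{s,\pm}=\sum_{i:s(i)=s}\tfrac12(1\pm\lambda_i/s)\,e_ie_i^\top .
$$
These matrices are nonnegative definite, their sum is $\Sigma$, and $\sum_ss(F_{s,+}-F_{s,-})=\dot\Sigma$. Their diagonal entries are at most $4/s^2$. For $s=1$ this holds because those of $\Sigma$ are at most one, and for $s\ge2$ because $J=1$.

*Step 3: realization by measures.* Let $\gamma\sim N(0,F_{s,\pm})$ and $p=\mathrm E\,\xi$. We have $\mathrm E\|\gamma\|_\infty^2\lesssim s^{-2}\log d$. Hence there is a random variable $T\ge\|\gamma\|_\infty/b$ with $\mathrm E\,T^2=\kappa/s^2$, where $\kappa\asymp\log d$ is the same for all $s$ and both signs.

Let $y=Tp+\tau\gamma$, with $\tau$ an independent random sign. This vector is nonnegative, and its blocks $y_j$ have a common sum $t\le2T$. Define the measure
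$$
\nu_{s,\pm}=\mathrm E\Bigl[t^2\bigotimes_j(y_j/t)\Bigr]
$$
on $\mathcal X^d$, the integrand being zero when $t=0$. Its mass is at most $4\kappa/s^2$. Its bivariate marginals are the off-diagonal blocks of $\mathrm E\,yy^\top=\kappa s^{-2}pp^\top+F_{s,\pm}$.

The sum $\nu$ of these measures has bivariate marginals $f_a+\Omega f_j\otimes f_l$, with $\Omega\le3\kappa$. By (S3),
$$
Q=\{\delta\nu+\Omega(1-\delta)P'\}/(\delta+\Omega)
$$
belongs to $\mathcal F$. For a centered $G\in\mathcal H_u$, the terms in $pp^\top$ cancel and $1=\sum_ss\int G\,\mathrm d(\nu_{s,+}-\nu_{s,-})$. By the Cauchy–Schwarz inequality,
$$
1\le\Bigl(\sum_{s,\pm}4\kappa\Bigr)\int G^2\,\mathrm d\nu\lesssim\kappa\log d\cdot\frac{\delta+\Omega}{\delta}\operatorname{Var}_QG\lesssim\log^3d\ \operatorname{Var}_QG.\qquad\square
$$

### Proof of Theorem 5

Assume $\eta_m<\infty$. For families $q=(q_a)$ and $q'=(q'_a)$ of nonnegative functions, write $h^2(q,q')=A^{-1}\sum_{a,x}(\sqrt{q_a}-\sqrt{q'_a})^2$. Let $\mathcal B=\{0,\dots,m-1\}^k$ and fix an integer $t\ge0$. For $z=(z_1,\dots,z_t)$ with $z_s\in\{0,\dots,m\}^d$, put
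$$
q_a^z(x)=\frac{1+\#\{s:z_s^{(a)}=x\}}{t+1}\quad(x\in\mathcal B),\qquad q_a^z(x)=\sup_\theta f_a(x;\theta)\quad(x\notin\mathcal B).
$$
The average over $a$ of the mass of $q_a^z$ is at most $1+\varepsilon$, where $\varepsilon=m^k/(t+1)+\eta_m$.

Draw the $z_s$ independently from $P_\theta$, truncate their coordinates at $m$, and denote the expectation by $\mathrm E_z$. If $D$ is binomial $(t,p)$, then $\mathrm E\{(t+1)/(1+D)\}\le1/p$. Jensen's inequality therefore gives, for all $a$ and $x$,
$$
\mathrm E_z\log q_a^z(x)\ge\log f_a(x;\theta),\qquad\mathrm E_z\,q_a^z(x)^{1/2}\ge f_a(x;\theta)^{1/2}.\tag{S4}
$$
The second inequality implies $\mathrm E_z\,h^2(q^z,f(\cdot;\theta))\le\varepsilon$.

Let $\hat f_a$ be the empirical distribution of all $n$ observations of $X^{(a)}$. Put
$$
D(z)=\frac1A\sum_{a,x}\hat f_a\bigl(\sqrt{q_a^z/f_a}-1\bigr),\qquad
U=\max_z\Bigl\{\frac12\sum_{i,a}W_i^{(a)}\log\frac{q_a^z}{f_a}(X_i^{(a)})-ND(z)\Bigr\},
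$$
where cells with $f_a(x)=0$ are omitted. Given the data, the exponential of the expression in braces has expectation at most one, because $1+\pi y\le e^{\pi y}$. Hence $\mathrm E\,U\le td\log(m+1)$.

Write $\hat f_a=f_a+(\hat f_a-f_a)$ in $D(z)$. The first part is at most $\varepsilon/2-h^2(q^z,f)/2$. The second part, restricted to $\mathcal B$, is at most $\chi^2+h^2(q^z,f)/4$, where
$$
\chi^2=\frac1A\sum_a\sum_{x\in\mathcal B}\frac{(\hat f_a-f_a)^2}{f_a},\qquad\mathrm E\chi^2\le\frac{m^k}n .
$$
The remainder $R$ has mean zero and does not depend on $z$.

Now apply $\mathrm E_z$ with $\theta=\hat\theta$. By (S4) and $L_n(\hat\theta)\ge L_n(\theta_0)$, we have $0\le U/N+\mathrm E_zD(z)$. It follows that
$$
\mathrm E_z\,h^2(q^z,f)\le4U/N+2\varepsilon+4\chi^2+4R .
$$
The triangle inequality gives $h^2(\hat\theta)\le2\varepsilon+2\,\mathrm E_zh^2(q^z,f)$, whence
$$
\mathrm E\,h^2(\hat\theta)\le6\varepsilon+8m^k/n+8td\log(m+1)/N .
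$$
Take $t$ to be the integer part of $[m^kN/\{d\log(m+1)\}]^{1/2}$. □

## B Proofs of the propositions

### Proof of Proposition 1

Let $L\ge2$ be a power of two. Put $r_i=(4L)^i$ for $0\le i<L$, $D=Lr_{L-1}$ and $d=2D$. Code the variables as $\pm1$. Divide the first $D$ variables into $L$ equal blocks, and block $i$ into $r_i$ equal groups. Let $y_i$ be the vector of the sums over these groups. For each $i$, divide the last $D$ variables into $r_i$ equal groups as well, with vector of sums $z_i$. Put $T_i=y_i^\top\Gamma_iz_i$, where $\Gamma_i$ is a Hadamard matrix of order $r_i$.

Then $T=\sum_iT_i=\sum_aM_aX_jX_l$, where $D^2$ of the $M_a$ equal $\pm1$ and the others vanish. Take $P_\theta(x)=2^{-d}\{1+\theta T(x)\}$ for $|\theta|<d^{-2}$, with $\theta_0=0$ and $u=1$. Assumption 1 and (5) hold with $Y$ constant. Moreover $V_Q(1)=\mathrm E_QT^2/D^4$.

For $Q\in\mathcal F$ we have $\mathrm E\|y_i\|^2=D/L$ and $\mathrm E\|z_i\|^2=D$. Pointwise,
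$$
\|y_i\|\le\frac D{L\sqrt{r_i}},\qquad\|z_i\|\le\frac D{\sqrt{r_i}},\qquad|T_i|\le\sqrt{r_i}\,\|y_i\|\|z_i\|.
$$
Thus $\mathrm E\,T_i^2\le D^3/L^2$. For $i<k$,
$$
\mathrm E|T_iT_k|\le\mathrm E|T_i|\cdot\max|T_k|\le\frac{D^3}{L^2}\sqrt{Lr_i/r_k}\le\frac{D^3}{L^2}\,2^{i-k}.
$$
Hence $\mathrm E_QT^2\le3D^3/L$ and $V_Q(1)\le6/(Ld)$. Finally, $L\asymp\log d/\log\log d$.

For the lower bound, let $w_a$ be the coefficient of $x_jx_l$ in $g_a$. Membership in $\mathcal H_u$ means that $\sum_aw_aM_a=1$. Under the uniform distribution, (2) is at least
$$
\sum_a\frac{w_a^2}{\pi_a}\ge\frac{(\sum_a|w_a|)^2}{\sum_a\pi_a}\ge\frac1{\sum_a\pi_a}.\qquad\square
$$

### Proof of Proposition 2

Let $t=\lceil\sqrt{N/d}\rceil$, and divide the first $\lfloor d/2\rfloor$ variables into $t$ groups of nearly equal size. Let $U_1,\dots,U_t,\zeta_1,\dots,\zeta_d$ be independent standard Gaussian variables. Put $Z_j=(U_g+\zeta_j)/\sqrt2$ for $j$ in group $g$. For each remaining index $l$, put $Z_l=(t^{-1/2}\sum_g\tau_{lg}U_g+\zeta_l)/\sqrt2$, with unknown signs $\tau_{lg}$.

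Changing one sign changes the correlation matrix by a matrix $E$ with zero diagonal and $\|E\|_F^2\lesssim d/t^2$. Let $I$ be the set of variables in the sampled pairs of one observation. Both correlation matrices have all eigenvalues at least $1/2$. So the Kullback–Leibler divergence between the two distributions of $Z_I$ is at most $2\sum_{j,l\in I}E_{jl}^2$. For $j\ne l$, we have $\Pr(j,l\in I)\le\pi+(\pi d)^2\le5\pi$. The divergence for all the sampled data is therefore $\lesssim n\pi d/t^2\lesssim1$.

The sign $\tau_{lg}$ alone determines of order $d/t$ bivariate marginals, namely those of $X_l$ with group $g$. Changing it moves each of them by a squared Hellinger distance of order $1/t$. There are of order $dt$ signs. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), bounded divergences force every estimator to miss a fixed fraction of them on average. The risk is thus at least of order $dt\cdot(d/t)\cdot t^{-1}/d^2=1/t$. □

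### Proof of Proposition 3

Write $Z=Y+\sqrt\lambda\,\zeta$, where $\zeta\sim N(0,I)$ is independent of $Y\sim N(0,R-\lambda I)$. This is a latent representation. Note that $|\rho_a|\le1-\lambda$.

(i) The function $g_a$ is a multiple of the score $s_a$ of $X^{(a)}$ for $\rho_a$, so it suffices to treat $s_a$. Put $\iota=\mathrm E\,s_a^2$. The derivative in $\rho$ of a Gaussian orthant probability is the density $\varphi_\rho$ at the corner. Choose a corner given by the hypothesis on the marginals. The Cramér–Rao inequality for the indicator of that orthant gives $\iota\gtrsim1$.

Gaussian conditioning gives $\mathrm E(\zeta_j\zeta_l\mid Z^{(a)})=\lambda\,\partial_\rho\log\varphi_\rho(Z^{(a)})$. With $U=(\zeta_j-\zeta_j')(\zeta_l-\zeta_l')$, it follows that $\mathrm E\,U\Delta s_a=\mathrm E\,s_a\zeta_j\zeta_l=\lambda\iota$. Also $\mathrm E\,U^4=144$ and $\mathrm E(\Delta s_a)^2\le\iota$. Two applications of the Cauchy–Schwarz inequality give
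$$
\lambda^2\iota^2\le\mathrm E|\Delta s_a|\cdot\mathrm E\,U^2|\Delta s_a|\le12\sqrt\iota\ \mathrm E|\Delta s_a|.
$$
This is (5) with $K=12/(\lambda^2\iota)$.

(ii) For any event $E$, Jensen's inequality applied to $\exp(Z_j^2/4)$ gives
$$
\mathrm E(Z_j^2\mid E)\le4\log\{\sqrt2/P(E)\}.\tag{S5}
$$
The density of $N(y,\lambda)$ with respect to $N(0,1)$ at $z$ is at least $\exp\{-(z^2+y^2)/\lambda\}$. Integrate over the cell $\{X_j=x\}$ and use Jensen's inequality again:
$$
\log\frac1{p_j(x\mid Y)}\le\log\frac1{f_j(x)}+\frac{\mathrm E(Z_j^2\mid X_j=x)+Y_j^2}{\lambda}.
$$
Since $\log\{1/f_j(x)\}\lesssim(1+x)^2$, Assumption 1 follows from (S5).

(iii) Shorten the interval so that $|\rho_a|\le1-\lambda/2$ on it. The first two derivatives of $f_a(x,y)$ in $\rho$ are expectations, over the cell, of polynomials in $Z^{(a)}$ with bounded coefficients. By the Cauchy–Schwarz inequality they are $\lesssim f_a^{1/2}\le\{f_j(x)f_l(y)\}^{1/4}$, which decays exponentially. By (S5), $|s_a(x,y)|\lesssim1+\log\{1/f_a(x,y)\}$. Since $f_a(x,y)=\mathrm E\,p_j(x\mid Y)p_l(y\mid Y)$, Jensen's inequality and (ii) bound this by a polynomial. Finally, $\iota\gtrsim1$ gives $v^\top Sv\gtrsim A$. □

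## C Proof of Lemma 1

Write $\varpi$ for the circle constant. Put $c_0=\operatorname{arsinh}1$ and $\beta=2c_0/\varpi=0.561\ldots$ Recall that the signs of two standard Gaussian variables with correlation $\rho$ have correlation $(2/\varpi)\arcsin\rho$.

*Step 1: reduction to two sides.* By averaging over partitions of the variables into two sets $I$ and $I'$, we find one with
$$
\Bigl|\sum_{j\in I,l\in I'}H_{jl}M_{jl}\Bigr|\ge\frac12\Bigl|\sum_aH_aM_a\Bigr|.
$$
From now on $H$ and $M$ denote these $I\times I'$ matrices. It suffices to find an admissible $\epsilon$ for which $\mathrm E(\epsilon_I^\top H\epsilon_{I'})^2$ is large. Indeed, multiplying $\epsilon_I$ by an independent random sign preserves admissibility and makes this term uncorrelated with the rest of the form.

*Step 2: a decomposition by scales.* Let $M=\sum_i\lambda_iy_iz_i^\top$ be a singular value decomposition, and put $w_i=(y_i,z_i)\in\mathbf R^d$. The $w_i$ are orthogonal, with squared norm $2$. For every $j$ we have $\sum_iw_{ij}^2\le1$ and, by hypothesis, $\sum_i\lambda_i^2w_{ij}^2\le1$.

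Let $r(i)$ be the smallest integer $r\ge0$ with $\lambda_i\le2^r$. Since $\lambda_i\le\sqrt d$, it takes at most $2\log_2d$ values. For each of them, put
$$
M_r=\sum_{i:r(i)=r}\lambda_iy_iz_i^\top,\qquad F_r=2^{r-1}\sum_{i:r(i)=r}\lambda_iw_iw_i^\top .
$$
The matrix $F_r$ is nonnegative definite, and its $I\times I'$ block is $2^{r-1}M_r$. Using $2^{r-1}<\lambda_i\le2^r$ for $r\ge1$, and $\lambda_i\le1$ for $r=0$, we get
$$
(F_r)_{jj}\le1,\qquad\sum_r(F_r)_{jj}\le\frac32,\qquad\|F_r\|\le4^r,\qquad\Bigl\|\sum_r4^{-r}F_r\Bigr\|\le1.\tag{S6}
$$

*Step 3: rounding each scale.* Following Krivine (1979), consider the matrix with entries $\sinh\{c_0(F_r)_{jl}\}$ when $j$ and $l$ are on the same side, and $\sin\{c_0(F_r)_{jl}\}$ otherwise. It equals
$$
\sum_{k\ge0}\frac{c_0^{2k+1}}{(2k+1)!}\,\Lambda^kF_r^{\circ(2k+1)}\Lambda^k,
$$
where $\circ$ denotes entrywise powers and $\Lambda$ is diagonal with entries $1$ on $I$ and $-1$ on $I'$. It is therefore nonnegative definite, with diagonal at most $\sinh c_0=1$. Raise the diagonal to one, and let $\epsilon^{(r)}$ be the signs of a centered Gaussian vector with this covariance.

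Across the two sides, $\mathrm E\,\epsilon_j^{(r)}\epsilon_l^{(r)}=\beta(F_r)_{jl}$ exactly. Within a side the correlation is $\psi\{(F_r)_{jl}\}$, where $\psi(x)=(2/\varpi)\arcsin\sinh(c_0x)$. The power series of $\psi$ begins with $\beta x$ and has nonnegative coefficients that sum to one. Hence, for all $j\ne l$,
$$
\bigl|\mathrm E\,\epsilon_j^{(r)}\epsilon_l^{(r)}-\beta(F_r)_{jl}\bigr|\le(1-\beta)(F_r)_{jl}^2.\tag{S7}
$$

*Step 4: restoring pairwise independence.* Let $D$ be the matrix with zero diagonal and entries $D_{jl}=\sum_r4^{-r}\mathrm E\,\epsilon_j^{(r)}\epsilon_l^{(r)}$. The off-diagonal part of $\sum_r4^{-r}F_r$ has norm at most one, being the difference of two nonnegative definite matrices of norm at most one. By (S6), $\sum_l(F_r)_{jl}^2\le4^r(F_r)_{jj}$. The errors in (S7) thus contribute a symmetric matrix with absolute row sums at most $3(1-\beta)/2$. Consequently
$$
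\|D\|\le\beta+\tfrac32(1-\beta)<\tfrac43 .
$$

Let $p=\sum_r4^{-r-1}\le1/3$ and $D'=-D/\{4(1-p)\}$, so that $\|D'\|\le1/2<\beta$. The operator norm is submultiplicative for entrywise products. So the matrix with entries $\sin(\varpi D'_{jl}/2)$ has norm at most $\sinh(\varpi\|D'\|/2)\le1$, and adding the identity gives a correlation matrix. The signs $\epsilon'$ of the corresponding Gaussian vector satisfy $\mathrm E\,\epsilon_j'\epsilon_l'=D'_{jl}$ for $j\ne l$.

Let $\epsilon$ equal $\epsilon^{(r)}$ with probability $4^{-r-1}$, and $\epsilon'$ with probability $1-p$. Its distribution is symmetric, and its correlations are $D/4+(1-p)D'=0$. It is therefore admissible.

*Step 5: the second moment.* Apply Jensen's inequality within each component of the mixture, and then the Cauchy–Schwarz inequality over $r$:
$$
\mathrm E(\epsilon_I^\top H\epsilon_{I'})^2\ge\sum_r4^{-r-1}\bigl(\beta2^{r-1}\langle H,M_r\rangle\bigr)^2=\frac{\beta^2}{16}\sum_r\langle H,M_r\rangle^2\ge\frac{\beta^2\langle H,M\rangle^2}{32\log_2d}.
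$$
By Step 1, this is at least $\beta^2(\sum_aH_aM_a)^2/(128\log_2d)$. Since $128/(\beta^2\log2)<600$, the lemma follows. □
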